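\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bH}{\mathbf H}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\sq}{\mathsf q}
\newcommand{\sh}{\mathsf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Overlap gaps and local entropy in asymmetric binary perceptrons -- sharp thresholds and a common exact formula}
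\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian asymmetric binary perceptron (ABP) at an arbitrary margin. Two features of its solution space are commonly tied to algorithmic hardness: the \emph{overlap gap property} (OGP) and the worst case \emph{local entropy} (LE). We characterize both exactly. Every fixed finite pattern of overlaps that satisfies a mild nondegeneracy condition, in one instance or in correlated instances, is shown to have a sharp existence threshold given by a variational formula. For $p$ equidistant solutions of one instance, this matrix formula reduces as $p\to\infty$ to a scalar functional with two nested cascades. The same functional, truncated at zero, gives the LE at every density. If the reference configuration may be a real vector, the LE at overlap $\delta$ is the largest entropy per member of a large equidistant family with mutual overlap at least $\delta^2$. Every equidistant multi-overlap gap therefore forces a plateau of this LE, and a sufficiently wide gap does so for binary references too. We do not evaluate the formulas numerically, and we do not locate the algorithmic threshold.

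\medskip\noindent\textbf{Index Terms: Binary perceptrons; Overlap gap property; Local entropy; Parisi formula.}
\end{abstract}

\section{Introduction}

The binary perceptron is one of the oldest models of storage in a neural network. It asks for a vertex of the $n$-dimensional cube that lies in $\alpha n$ random half-spaces. Its \emph{typical} features are now well understood. At zero margin the capacity is the value $\alpha_c\approx0.833$ predicted in \cite{KM}; see \cite{DS,Huang,Shmalo}. Below capacity almost all solutions are isolated \cite{GL}.

Efficient solvers nevertheless work up to $\alpha\approx0.75$--$0.77$, and they are believed to do so by finding \emph{atypical} solutions. There are two standard ways to probe such solutions. One asks which arrangements of several solutions exist. The other asks how many solutions can surround one well chosen point. Both concern exponentially rare parts of the solution space, and have been approached mainly by moment estimates and replica computations. We give exact formulas for both and show how they are related.

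\section{Two views of ABP hardness}

\subsection{OGP and LE -- related prior work}

An OGP is the absence of tuples of solutions with prescribed mutual overlaps \cite{GS}. The solutions may belong to one instance or to correlated ones. For perceptrons, first moment bounds establish such gaps and exclude stable algorithms in \cite{GKPX,LSZ}; ultrametric patterns are examined in \cite{StojOGP}. These bounds do not in general find the density at which a given pattern disappears. Already for a single ABP solution the first moment gives $1$ in place of $0.833$. The true, quenched, thresholds are studied by replica methods in \cite{Quenched}. A limit of increasingly deep branching patterns is related to Lipschitz algorithms in \cite{HSS}.

The LE was introduced in \cite{Bald15,Bald16}. Our starting point is Stojnic's study \cite{Stoj} of its worst case version, in which the reference configuration is optimized. Within large deviation fully lifted random duality theory, he evaluates stationary points on the second level of lifting and reports a breakdown for $\alpha\in(0.77,0.78)$, in agreement with \cite{Bald16}. He also draws attention to an apparent OGP--LE correspondence. The evidence for it comes from the symmetric perceptron, where the two criteria give similar predictions \cite{Bald20,BAKZ}.

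On the rigorous side, the free energy of one Ising perceptron with a bounded potential was recently determined in \cite{OAI}; see also \cite{CM,CCGM}. That result does not cover several coupled configurations, hard constraints, or a reference chosen after the disorder.

\subsection{OGP and LE -- our contributions}

All results are for Gaussian disorder and any real margin.
\begin{enumerate}
\item[(i)] Every fixed nondegenerate overlap pattern has a sharp threshold, and we give a formula for it (Theorem \ref{thm:pattern}). This includes equidistant and finite ultrametric patterns and their ensemble versions. The solutions satisfy every constraint.
\item[(ii)] For $p$ equidistant solutions of one instance, the thresholds converge as $p\to\infty$ to a limit described by a scalar functional $\cT_\alpha$ (Theorem \ref{thm:many}).
\item[(iii)] The same $\cT_\alpha$ gives the worst case LE (Theorem \ref{thm:LE}). With real references the LE is the monotone envelope of the multi-overlap entropy, truncated at zero. Gaps therefore force plateaus (Corollary \ref{cor}).
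\end{enumerate}

Several tools are borrowed. Section \ref{sec:free} extends the scheme of \cite{OAI} to vector spins of prescribed type. That scheme combines Mourrat's contact point argument \cite{Mourrat}, the cavity method \cite{ASS}, and a two-constraint computation. The concavity it needs was proved for centered Ising spins in \cite{CIM}. The route to general spins through the matrix-weighted Brascamp--Lieb inequality \cite{CE} is that of Chen, Ho and Issa \cite{CHI}. Describing a cluster through many replicas goes back to \cite{Subag,CPS}. The main further steps are a margin estimate that is uniform over liftings (Lemma \ref{lem:margin}) and the scalar limit (Proposition \ref{prop:scalar}).

\section{Mathematical setup, overlap gaps, and local entropy}

Fix $\kappa\in\R$ and $\alpha>0$, and let $M=\lfloor\alpha n\rfloor$. For an $M\times n$ standard Gaussian matrix $G$, a \emph{solution} is an $x\in\{\pm1\}^n$ with $Gx\ge\kappa\sqrt n\,\one$. We write $A\circ B$ for the entrywise product, $A:B=\sum A_{ij}B_{ij}$, $J=\one\one^T$, and $\mu(w)=\int w\,d\mu$. ``Whp'' means with probability tending to one. Put $u_\infty(y)=0$ for $y\ge\kappa$ and $u_\infty(y)=-\infty$ otherwise. For a function $u$ on $\R$, let $u^{\oplus}(y)=\sum_{j\le p}u(y_j)$ on $\R^p$.

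A \emph{list} $\bQ=(t_k,Q_k)_{k\le r}$ consists of exponents $0<t_1<\dots<t_r$ and positive semidefinite (PSD) matrices $Q_k$, possibly scalars. With $z$ standard Gaussian, set
\[
T_{t,Q}f(y)=\frac1t\log\E e^{tf(y+Q^{1/2}z)},\qquad
T_{\bQ}=T_{t_1,Q_1}\cdots T_{t_r,Q_r},\qquad
[\bH,\bQ]=\frac12\sum_{k,l}t_{k\vee l}\,H_k:Q_l .
\]
In the bracket, and in every supremum that involves it, the two lists have the same exponents. We call $\bQ$ a \emph{lifting of $Q$} if $t_r=1$ and $\sum_kQ_k=Q$.

For a law $\mu$ on a finite set $\Sigma\subset\R^D$, let $Q(\mu)=\int\sigma\sigma^Td\mu$. For $w\in\R^\Sigma$ and a lifting $\bQ$ of $Q(\mu)$, define
\begin{equation}\label{eq:S}
\phi_w(y)=\log\sum_{\sigma\in\Sigma}e^{y\cdot\sigma+w(\sigma)},\quad
\Psi_\mu(\bH)=\inf_w\{T_{\bH}\phi_w(0)-\mu(w)\},\quad
S_\mu(\bQ)=\sup_{\bH}\{\Psi_\mu(\bH)-[\bH,\bQ]\}.
\end{equation}
The \emph{type} of $x\in\Sigma^n$ is its empirical law $\hat\mu_x$.

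\subsection{Overlap patterns and their thresholds}

Let $\Gamma$ be a $p\times p$ correlation matrix. Consider instances $G^1,\dots,G^p$ for which the vectors $(G^1_{ai},\dots,G^p_{ai})$ are independent $N(0,\Gamma)$. The choice $\Gamma=J$ is a single instance. A \emph{pattern} is a matrix $Q$ of the form $Q(\mu)$ with $\Sigma=\{\pm1\}^p$. We assume that
\begin{equation}\label{eq:ND}
v^T(\Gamma\circ Q)v>0\quad\text{for every nonzero }v\in[0,\infty)^p .
\end{equation}
This holds if $Q$ or $\Gamma$ is positive definite, or if $\Gamma\circ Q$ has nonnegative entries. Let $N_\eta$ count the tuples $(x^1,\dots,x^p)$ in which $x^j$ solves $G^j$ and $|x^i\cdot x^j/n-Q_{ij}|\le\eta$ for all $i,j$.

For a lifting $\bQ$ of $Q$, let $\Gamma\circ\bQ=(t_k,\Gamma\circ Q_k)_k$ and $W(\bQ)=-T_{\Gamma\circ\bQ}u_\infty^\oplus(0)$. By \eqref{eq:ND}, the range of $\Gamma\circ Q$ contains a strictly positive vector. Hence $P_0=\PP(N(0,\Gamma\circ Q)\ge\kappa\one)$ lies in $(0,1)$, and Jensen's inequality gives $|\log P_0|\le W(\bQ)\le|\log P_0|/t_1$. Define
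\begin{equation}\label{eq:alpha}
\alpha_*(Q,\Gamma)=\max_{\mu:Q(\mu)=Q}\ \inf_{\bQ}\frac{S_\mu(\bQ)}{W(\bQ)},\qquad
E_\alpha(Q,\Gamma)=\max_{\mu:Q(\mu)=Q}\ \inf_{\bQ}\{S_\mu(\bQ)-\alpha W(\bQ)\}.
\end{equation}
The lifting with $r=1$ gives the first moment bound. The proofs show that all maxima in this section are attained.

\begin{theorem}\label{thm:pattern}
Fix $\kappa$, $p$, $\Gamma$, and a pattern $Q$ satisfying \eqref{eq:ND}.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, there are $\eta,c>0$ such that $\PP(N_\eta>0)\le e^{-cn}$ for all large $n$.
\item[(b)] If $\alpha<\alpha_*$, then for every $\eta>0$ we have $N_\eta>0$ whp.
\item[(c)] If $\alpha<\alpha_*$ is a continuity point of the monotone function $\alpha\mapsto E_\alpha$, then $n^{-1}\log N_\eta\to E_\alpha$ in probability as $n\to\infty$ and then $\eta\downarrow0$.
\end{enumerate}
\end{theorem}

\subsection{ABP local entropy and the associated cluster functional}

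Let $\rho$ be a law on $[-1,1]$ with $q=\int m^2d\rho>0$. It represents the magnetization profile of a cluster. A \emph{two-stage lifting} $\zeta=(\ba,\Delta,\bb)$ consists of
\begin{itemize}
\item a scalar list $\ba=(c_k,a_k)_{k\le r}$ with $\sum a_k=q$, whose exponents may exceed one;
\item a number $\Delta>0$;
\item a lifting $\bb=(t_k,b_k)_{k\le r'}$ of $1-q$.
\end{itemize}
The outer list $\ba$ describes the center of the cluster, and the inner list $\bb$ describes its members. On the constraint side, set
\[
\tilde u(y)=\inf_{\lambda\in\R}\{T_{\bb}[u+\lambda\,\id](y)-\lambda y\},\quad
\cM_\Delta f(y)=\sup_{d\in\R}\Big\{f(y+d)-\frac{d^2}{2\Delta}\Big\},\quad
V_u(\zeta)=T_{\ba}\cM_\Delta\tilde u(0).
\]
On the spin side, let $w^*(y)=\max_{|m|\le1}\{my+w(m)\}$ and
\begin{align*}
\Psi^{\rm out}_\rho(\hat\ba)&=\inf_{w\in C[-1,1]}\{T_{\hat\ba}w^*(0)-\rho(w)\},&
S^{\rm out}_\rho(\zeta)&=\sup_{\hat\ba}\Big\{\Psi^{\rm out}_\rho(\hat\ba)-[\hat\ba,\ba]-\frac\Delta2\sum_k\hat a_k\Big\},\\
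\Psi_m(\hat\bb)&=\inf_{y\in\R}T_{\hat\bb}[\log2\cosh-m\,\id](y),&
S^{\rm in}_\rho(\zeta)&=\sup_{\hat\bb}\Big\{\int\Psi_m(\hat\bb)\,\rho(dm)-[\hat\bb,\bb]\Big\}.
\end{align*}
The \emph{cluster functional} and the \emph{multi-overlap entropy}, both possibly $-\infty$, are
\begin{equation}\label{eq:T}
\cT_\alpha(\rho)=\inf_\zeta\{\alpha V_{u_\infty}(\zeta)+S^{\rm out}_\rho(\zeta)+S^{\rm in}_\rho(\zeta)\},\qquad
\cC_\alpha(q)=\max\Big\{\cT_\alpha(\rho):\int m^2d\rho=q\Big\}.
\end{equation}

\begin{theorem}\label{thm:many}
Fix $\kappa$ and $q\in(0,1]$. Let $Q^{(p)}=qJ+(1-q)I_p$ and $\alpha_p(q)=\alpha_*(Q^{(p)},J)$. For every $\alpha>0$,
\[
\lim_{p\to\infty}\frac1pE_\alpha(Q^{(p)},J)=\cC_\alpha(q).
\]
The thresholds $\alpha_p(q)$ are nonincreasing in $p$. Their limit $\alpha_\infty(q)$ satisfies $\alpha\le\alpha_\infty(q)$ if and only if $\cC_\alpha(q)\ge0$.
\end{theorem}

For $\delta\in(0,1)$, let $N(\bar x,\delta)$ count the solutions with $\bar x\cdot x\ge\delta n$. Let $N_{\rm bin}(\delta)$ be its maximum over $\bar x\in\{\pm1\}^n$, and $N_{\rm sph}(\delta)$ its maximum over $\bar x\in\R^n$ with $|\bar x|^2=n$. The LE of \cite{Stoj} is the binary one, with the overlap fixed at an admissible value. This changes the maximum by a factor of at most $n+1$. Indeed, as the coordinates of $\bar x$ are flipped one at a time, each counted solution passes through the exact overlap.

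\begin{theorem}\label{thm:LE}
For all $\kappa\in\R$, $\alpha>0$, and $\delta\in(0,1)$, in probability,
\begin{align*}
\frac1n\log(1+N_{\rm bin}(\delta))&\to S_{\rm bin}(\delta):=0\vee\max\Big\{\cT_\alpha(\rho):\int|m|\,d\rho\ge\delta\Big\},\\
\frac1n\log(1+N_{\rm sph}(\delta))&\to S_{\rm sph}(\delta):=0\vee\max_{\delta^2\le q\le1}\cC_\alpha(q).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
If $q\in(0,1)$ and $\alpha>\alpha_\infty(q)$, then $S_{\rm sph}$ is constant near $\sqrt q$. If $\alpha>\alpha_\infty$ throughout $[q_1,q_2]\subset(0,1)$ and $\sqrt{q_1}<q_2$, then $S_{\rm bin}$ is constant on $[\sqrt{q_1},q_2]$.
\end{corollary}

\section{Coupled perceptrons and their free energy}\label{sec:free}

Let $\Sigma\subset\R^D$ be finite and let $\Gamma$ be a $D\times D$ correlation matrix. For $x,x'\in\Sigma^n$ and independent $g_{ai}\sim N(0,\Gamma)$, put
\[
R(x,x')=\frac1n\sum_ix_ix_i'^T,\qquad s_a(x)=\frac1{\sqrt n}\sum_ig_{ai}\circ x_i,\qquad
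Z_\mu=\sum_{x:\hat\mu_x=\mu}\exp\sum_{a\le M}u_a(s_a(x)).
\]
The field $s_a$ has covariance $\Gamma\circ R$. The potentials $u_a$ are drawn i.i.d.\ from a finite family of smooth functions that are bounded with all their derivatives. Let $V(\bQ)=\E_uT_{\Gamma\circ\bQ}u(0)$.

\begin{theorem}\label{thm:free}
If the types $\mu_n$ converge to $\mu$, then
\[
\frac1n\E\log Z_{\mu_n}\to F(\mu):=\inf\{\alpha V(\bQ)+S_\mu(\bQ):\bQ\text{ a lifting of }Q(\mu)\}.
\]
\end{theorem}

Changing $\eps n$ sites changes the exponent by at most $C\sqrt{\eps M}\max_j\|G^j\|$, where $G^j=(g_{ai}(j))$. There are at most $e^{no_\eps(1)}$ ways to make such a change. So there is a modulus of continuity $\omega$ such that, whp and in expectation,
\begin{equation}\label{eq:mod}
|\log Z_\mu-\log Z_{\mu'}|\le n\,\omega(|\mu-\mu'|)\quad\text{for all types }\mu,\mu'.
\end{equation}
The convergence in Theorem \ref{thm:free} is therefore uniform, and $F$ is continuous. By bounded differences, $n^{-1}\log Z_\mu$ concentrates exponentially. In the proof we take $M$ to be Poisson with mean $\alpha n$, which changes $\E\log Z_\mu$ by $O(\sqrt n)$.

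\subsection{Technical preliminaries}

A \emph{path} is a bounded nondecreasing PSD-valued function on $[0,1)$. A list with $t_r=1$ defines the step path $\sq(s)=\sum_{t_k\le s}Q_k$. A step path that does not vanish at $0$ has in addition a plain Gaussian average, with exponent $t_0=0$. We use the following standard facts.

\medskip\noindent\textbf{(F1) Cascades} \cite[Chapters 2 and 4]{Pan}, \cite{PT}. Take the Ruelle cascade $(v_\gamma)$ with parameters $t_1,\dots,t_{r-1}$. Attach independent $N(0,Q_k)$ marks to the vertices of depth $k$. Let $Y$ be their sum along $\gamma$ plus an $N(0,Q_r)$ variable drawn separately for each replica. Then $T_\bQ f(0)=\E\log\langle e^{f(Y)}\rangle$. Reweighting by a function of the marks preserves the averaged law of the array of ancestor depths $\gamma^i\wedge\gamma^j$. In particular, $\gamma^1\wedge\gamma^2\ge k$ has probability $1-t_k$. Given this array, independent families of marks that enter $f$ additively remain independent.

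\medskip\noindent\textbf{(F2) Derivatives.} Let $f_k=T_{t_{k+1},Q_{k+1}}\cdots T_{t_r,Q_r}f$. Let $(Y_k)$ be the chain whose $k$th Gaussian step is tilted by $e^{t_kf_k}$. Then $\nabla f_k(Y_k)$ is a martingale. Its second moment matrices define a path $\pi$, constant on each $[t_k,t_{k+1})$. The value there is the reweighted mean of $\nabla f(Y^1)\nabla f(Y^2)^T$ given $\gamma^1\wedge\gamma^2=k$. Gaussian integration by parts gives
\[
\partial_{Q_k}T_\bQ f(0)=\frac12\E[\nabla^2f+\nabla f\nabla f^T](Y_r)-\frac12\int_{t_k}^1\pi .
\]

\noindent\textbf{(F3) Control formula} \cite{BD,AC}. For Lipschitz $f$ and a Brownian motion $B$,
\[
T_\bQ f(y)=\max_{\upsilon}\E\Big[f\Big(y+\sum_kQ_k^{1/2}\int_{k-1}^k(dB+\upsilon\,ds)\Big)-\sum_k\frac1{2t_k}\int_{k-1}^k|\upsilon|^2ds\Big],
\]
where $\upsilon$ is adapted. We call the last sum the \emph{cost}. The optimal control is $t_kQ_k^{1/2}$ times the gradient of the value function.

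\medskip\noindent\textbf{(F4) Minkowski's inequality.} If $t\le t'$, then $T_{t,A}T_{t',B}f\ge T_{t',B}T_{t,A}f$. The same holds when a Gaussian average is replaced by a finite sum.

\medskip\noindent\textbf{(F5) Synchronization} \cite[Section 5]{PanV}, \cite[Chapter 2]{Pan}. Suppose that a limiting array of replica overlaps $(R_{ij})$ has constant diagonal $Q$. Suppose that it satisfies the Ghirlanda--Guerra identities for all covariances $C(R)=\prod_j\lambda_j^TR^{\circ k}\lambda_j$, where $k\ge1$, the product is finite, and $\lambda_j\in\mathbb Q^D$. Then $R_{12}$ is a nondecreasing Lipschitz PSD-valued function of its trace. It has the law of $\sq(U)$ for a path $\sq\preceq Q$ and uniform $U$. The array is the limit in law of the cascade arrays of any step paths that converge to $\sq$ from below.

We also use that cavity averages are continuous in the law of the covariance array; see \cite[Theorem 1.3]{Pan}. Here a cavity average is $\E\log\langle e^f\rangle$, or a reweighted average of a bounded continuous function of finitely many replicas, where $f$ is a Lipschitz function of fresh Gaussian fields.

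\medskip
For a list $\bH$ with path $\sh$ and total $H=\sum H_k$, put $\psi(\sh,w)=T_\bH\phi_{w'}(0)$ with $w'(\sigma)=w(\sigma)-\frac12\sigma^TH\sigma$. Put $\psi_\mu(\sh)=\inf_w\{\psi(\sh,w)-\mu(w)\}$. Direct computation gives
\[
\Psi_\mu(\bH)-[\bH,\bQ]=\psi_\mu(\sh)+\frac12\int\sh:\sq .
\]
By (F2), $d\psi=-\frac12\int\pi:d\sh$. At fixed total $Q$, likewise $dV=-\frac12\int\E_u(\Gamma\circ\pi):d\sq$. Both functionals are thus Lipschitz in $L^1$ and extend to all paths, and $V$ is also Lipschitz in $Q$. Since $\pi$ and $\Gamma\circ\pi$ are paths, summation by parts shows that
\begin{equation}\label{eq:tail}
V\text{ and }\psi\text{ do not increase when all tail integrals }\int_s^1\text{ of the path increase in the PSD order.}
\end{equation}

We extend $S_\mu$ by $S_\mu(\sq)=\sup_\sh\{\psi_\mu(\sh)+\frac12\int\sh:\sq\}$, with the supremum over all paths. By \eqref{eq:tail}, nothing is lost by averaging $\sh$ over the intervals on which $\sq$ is constant, or by setting $\sh=0$ where $\sq=0$. So this agrees with \eqref{eq:S}. By $L^1$ approximation it also suffices to take $\sh=\Lambda(\tr\sq)$ with $\Lambda$ continuous, nondecreasing, and PSD-valued.

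The map $\mu\mapsto\psi_\mu(\sh)$ is finite, concave, and upper semicontinuous on a simplex, hence continuous. Thus $S_\mu(\sq)$ is jointly lower semicontinuous. It is also nondecreasing in $\sq$. Uniformly bounded paths form a compact set in $L^1$, and every path is a limit from below of liftings. Therefore
\begin{equation}\label{eq:min}
F(\mu)=\min_{\sq\preceq Q(\mu)}\{\alpha V(\sq)+S_\mu(\sq)\},\quad\text{and $F$ is lower semicontinuous.}
\end{equation}

\subsection{Concavity at a prescribed marginal}

We include a proof of the version we need; compare \cite{CHI,CE}.

\begin{lemma}\label{lem:BL}
Let $\nu$ be a law of full support on a finite set $\Omega$. Let $\xi\in\R^\Omega$ be a linear image of a random vector with a smooth positive log-concave density, independent of $z$. Then
\[
C\mapsto\min_{w\in\R^\Omega}\Big\{\E\log\sum_{i\in\Omega}e^{\xi_i+(C^{1/2}z)_i+w_i}-\nu(w)\Big\}
\]
is concave on PSD matrices.
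\end{lemma}

\begin{proof}
Near an interior point of a segment of covariances, the Gaussian vector can be written as $X(I+\tau A)^{1/2}z$ with $A$ diagonal. Let $w$ be optimal at $\tau=0$. Write $\xi+Xz=\sum_jy_jx_j$ with fixed $x_j\in\R^\Omega$. The vector $y$ includes $z$ and has a density $e^{-\varphi}$, where $\nabla^2\varphi$ dominates the projection onto the $z$ coordinates.

Let $(f,g)_y$ be the covariance under the Gibbs measure on $\Omega$. It is an inner product on $\R^\Omega/\R\one$. For functions of $y$ with values in this space, put $\|f\|^2=\E(f,f)_y$. Replace $w$ by $w+\tau\dot w$. By Gaussian integration by parts, the second derivative of the expression in braces at $\tau=0$ is
\begin{equation}\label{eq:second}
\|g\|^2-\|\nabla_zg\|^2,\qquad g=\tfrac12XAz+\dot w .
\end{equation}
Choose $\dot w$ so that $g$ is orthogonal to the constant functions. It suffices to show that \eqref{eq:second} is nonpositive. Indeed, a continuous function is concave if at each point it is touched from above by a smooth function with nonpositive second derivative there.

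Let $B_kf$ be the pointwise product of $x_k$ and $f$ after both are centered under the Gibbs measure. The adjoint of $\partial_k$ is $\partial_k^*=-\partial_k-B_k+\partial_k\varphi$. Modulo $\one$,
\[
-(\partial_jB_k)f=(x_j,x_k)_y\,f+(x_j,f)_y\,x_k .
\]
Let $\mathcal L=\sum_k\partial_k^*\partial_k$, let $f$ be smooth with compact support, and write $f_j=\partial_jf$. Commuting $\partial_j$ with $\partial_k^*$ gives
\[
\|\mathcal Lf\|^2=\sum_{j,k}\Big(\|\partial_jf_k\|^2+\E\,\partial_{jk}\varphi\,(f_j,f_k)_y\Big)
+\E\sum_{j,k}\Big((x_j,x_k)_y(f_j,f_k)_y+(x_j,f_k)_y(f_j,x_k)_y\Big).
\]
The last sum is half the squared norm of $\sum_j(x_j\otimes f_j+f_j\otimes x_j)$. Hence $\|\mathcal Lf\|\ge\|\nabla_zf\|$. Since $g$ depends only on $z$, we obtain $\E(g,\mathcal Lf)_y\le\|\nabla_zg\|\,\|\mathcal Lf\|$.

The functions $\mathcal Lf$ are dense in the orthogonal complement of the constants. To see this, let $e$ be orthogonal to all of them. Then $\mathcal Le=0$, and $e$ is smooth by elliptic regularity. Testing against $\chi^2e$ for a cutoff $\chi$ gives $\|\chi\nabla e\|\le2\|\nabla\chi\|_\infty\|e\|$, so $e$ is constant. Letting $\mathcal Lf\to g$ now yields $\|g\|\le\|\nabla_zg\|$.
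\end{proof}

We will also need a variant in which part of the spin is chosen early. Partition $\Sigma$ into classes $\Sigma_m$, and fix an exponent $\tau=t_{k_0}<1$. The \emph{two-stage variant} of $\Psi_\mu$ and $\psi_\mu$ replaces $T_\bH\phi_w$ by
\begin{equation}\label{eq:two}
T_{\le k_0}\Big[\frac1\tau\log\sum_m\exp\big(\tau\,T_{>k_0}\phi_{w,m}\big)\Big].
\end{equation}
Here $\phi_{w,m}$ sums over $\Sigma_m$ only, and $T_{\le k_0}$, $T_{>k_0}$ are the two parts of $T_\bH$. It corresponds to a cascade whose vertices of depth $k_0$ carry a class as an additional mark. By (F4), it is at least $T_\bH\phi_w$.

\begin{lemma}\label{lem:support}
Consider either variant. Let $\sh,\sh'$ be step paths on a common partition, and let $\mu=\nabla_w\psi(\sh,w)$. On $[t_k,t_{k+1})$, let $\pi$ be the second moment matrix of the conditional mean of the spin given the first $k$ levels, computed at $(\sh,w)$. Then
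\[
\psi_\mu(\sh)=\psi(\sh,w)-\mu(w),\qquad \psi_\mu(\sh')\le\psi_\mu(\sh)-\frac12\int(\sh'-\sh):\pi .
\]
\end{lemma}

\begin{proof}
The equality follows from convexity in $w$. The derivative of $\psi(\cdot,w)$ is $-\pi/2$, and $\psi(\cdot,w)-\mu(w)$ touches $\psi_\mu$ from above at $\sh$. So it remains to show that $\Psi_\mu$ is concave in $(H_k)$. The increment at exponent one is absorbed into $w$ and contributes a linear term.

Take the tree in which each vertex has $N$ children. In the two-stage variant, take $N$ children of each class at depth $k_0$. Give a vertex of depth $k$ the weight $(N\mathcal E)^{-1/t_k}$, with independent standard exponentials $\mathcal E$. The logarithms of these weights have smooth positive log-concave densities. Apply Lemma \ref{lem:BL} to the set of compatible pairs (leaf, spin). Let $\nu$ have spin marginal $\mu$ and a conditionally uniform leaf. By symmetry and convexity, the optimal $w$ may be taken to depend only on the spin. The covariance is linear in $(H_k)$, so the finite tree version of $\Psi_\mu$ is concave.

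The $i$th smallest of $N$ variables $N\mathcal E$ can be realized as $\sum_{j\le i}\frac N{N-j+1}\mathcal E_j$. This decreases to the $i$th point of a Poisson process. The tree weights therefore increase to the unnormalized cascade weights. By monotone convergence, the expected logarithms converge for each $w$ to the cascade value plus a constant. They are convex in $w$. After $\mu(w)$ is subtracted, the limit is coercive modulo constants, since $\mu$ has full support. Hence the minima converge as well.
\end{proof}

\subsection{Perturbation}

Put $\eps_n=n^{3/4}$ and $\eta_n=n^{-1/8}$. For $l\le|\Sigma|$, let $X_l(x)=4^{-l}\eps_n\hat\mu_x(\sigma_l)$, where $(\sigma_l)$ enumerates $\Sigma$. For larger $l$, let $X_l$ be independent centered Gaussian processes with covariances $4^{-l}\eps_nC_l(R)$. Here $(C_l)$ enumerates the covariances in (F5), scaled so that $|C_l|\le1$. We add $\sum_l\theta_lX_l$ to the Hamiltonian, with $\theta\in[0,3]^{\mathbb N}$.

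The expected log partition function $\cA(\theta)$ is convex, and $|\partial_l\cA|\le6\cdot4^{-l}\eps_n$. In each system below, $\log Z$ has variance $O(n)$. For the constraints and the perturbation this follows from the Poisson and Gaussian Poincar\'e inequalities. A cascade with fixed exponents adds $O(1)$, because its unnormalized total weight changes in law only by a constant factor under reweighting.

Call a sequence $\theta^n\in[1,2]^{\mathbb N}$ \emph{regular} if, for each $l$,
\[
D_l:=\cA(\theta^n+\eta_ne_l)+\cA(\theta^n-\eta_ne_l)-2\cA(\theta^n)=o(\eta_n\eps_n).
\]
Let $c$ be the symmetric difference quotient of $\cA$ in direction $l$ with step $\eta_n$. Jensen's inequality gives
\[
\eta_n\E\langle|X_l-c|\rangle\le\E\log\big\langle e^{\eta_n(X_l-c)}+e^{-\eta_n(X_l-c)}\big\rangle\le D_l/2+C\sqrt n .
\]
Along a regular sequence, $X_l$ thus fluctuates by $o(\eps_n)$. For $l\le|\Sigma|$, this says that the type concentrates, and so does $R_{11}$. For larger $l$, Gaussian integration by parts gives the Ghirlanda--Guerra identities, as in \cite[Section 3.2]{Pan}. So (F5) applies to every subsequential limit.

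\subsection{Proof of Theorem \ref{thm:free} -- upper bound}

Fix a lifting with path $\sq$, and fix $\eps>0$. Let $\bH$ have the same exponents, with $H_r=0$ and total $H$. Let $Y_i(\gamma)$ be independent copies of its cascade field. Define
\[
\cA(\alpha',\bH,\theta)=\E\log\sum_\gamma v_\gamma\sum_{\hat\mu_x=\mu_n}\exp\Big(\sum_au_a(s_a(x))+\sum_i\big(Y_i(\gamma)\cdot x_i-\tfrac12x_i^THx_i\big)+\sum_l\theta_lX_l(x)\Big),
\]
with a Poisson$(\alpha'n)$ number of constraints. Let $L_n\to\infty$ so slowly that $\psi_{\mu_n}-\psi_\mu\to0$ uniformly on $\{\tr H\le L_n\}$. Maximize
\begin{equation}\label{eq:contact}
\frac{\cA}n+\frac12\int\sh:\sq-\alpha'(V(\sq)+\eps)-\frac{\tr H}{\sqrt{L_n}}-\frac{12\eps_n}n\sum_l2^{-l}\Big(\theta_l-\frac32\Big)^2
\end{equation}
over $\alpha'\in[0,\alpha]$, $\tr H\le L_n$, and $\theta\in[0,3]^{\mathbb N}$.

Bound the potentials by a constant, and remove the type constraint with a multiplier $w$. This shows that the first two terms of \eqref{eq:contact} sum to at most $S_\mu(\sq)+C\alpha'+o(1)$. At a maximizer, therefore, $\tr H=O(\sqrt{L_n})<L_n$. The bound on $\partial_l\cA$ gives $|\theta_l-\frac32|\le\frac18$, and maximality gives $D_l=O(\eps_n\eta_n^2)$. So the maximizers are regular.

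Suppose that $\alpha'>0$ at the maximizers along a subsequence, and let $\sq'$ be a limiting overlap path. We have $\partial_{\alpha'}\cA/n=\E\log\langle e^{u(s(x))}\rangle$ for a fresh constraint. This tends to $V(\sq')$, so maximality gives $V(\sq')\ge V(\sq)+\eps$.

On the other hand, we may increase $H_k$ in any direction $vv^T$. Maximality and integration by parts give
\[
\E\langle v^TR_{12}v\,\mathbf 1\{\gamma^1\wedge\gamma^2\ge k\}\rangle\ge\int_{t_k}^1v^T\sq v-o(1).
\]
The event has probability $1-t_k$, so the left side is at most $\int_{t_k}^1v^T\sq'v+o(1)$. The function $s\mapsto\int_s^1v^T\sq'v$ is concave and nonincreasing. Its analogue for $\sq$ is constant on $[0,t_1]$ and affine between consecutive exponents. Hence $\int_s^1\sq'\succeq\int_s^1\sq$ for all $s$. Now \eqref{eq:tail} gives $V(\sq')\le V(\sq)$, a contradiction.

So $\alpha'=0$ for large $n$, and the maximum is at most $S_\mu(\sq)+o(1)$. Evaluating \eqref{eq:contact} at $\alpha'=\alpha$ and $\bH=0$ proves the upper bound.

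\subsection{Proof of Theorem \ref{thm:free} -- lower bound}

Fix $K>0$. Replace the type constraint by the term $-Kn|\hat\mu_x-\mu|^2$ in the Hamiltonian, and sum over all of $\Sigma^n$. Let $\cA_n(\theta)$ be the perturbed expected log partition function. The \emph{base system} is the same system with $s_a$ replaced by $s_a^0=\sqrt{n/(n+1)}\,s_a$. We show that, along sequences that are regular for the base system,
\begin{equation}\label{eq:incr}
\liminf_n\,(\cA_{n+1}-\cA_n)(\theta^n)\ge\inf\big\{F(\mu')-K|\mu'-\mu|^2:\ K|\mu'-\mu|^2\le\omega(|\mu'-\mu|)\big\}.
\end{equation}
Pass to a subsequence along which the base system has a limiting type $\mu'$ and overlap path $\sq$. The perturbation is uniformly $o(n)$ whp, so \eqref{eq:mod} gives $K|\mu'-\mu|^2\le\omega(|\mu'-\mu|)$. Take step paths $\sq_i\to\sq$ from below.

\paragraph{Step 1: the cavity covariance.} In the base system, set
\[
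\hat R(x,x')=\frac1n\sum_a\Gamma\circ\big(\nabla u_a(s_a^0(x))\nabla u_a(s_a^0(x'))^T\big),\qquad
A(x)=\hat R(x,x)+\frac1n\sum_a\Gamma\circ\nabla^2u_a(s_a^0(x)).
\]
Write $\hat r_a$ for the $a$th summand of $n\hat R_{12}$. The constraints are exchangeable, and $M$ and $M+2$ are close in total variation. So, for continuous $\Lambda$,
\[
\E\langle|\hat R_{12}-\Lambda(\tr R_{12})|^2\rangle
=\E\big\langle(\alpha\hat r_1-\Lambda(\tr R_{12})):(\alpha\hat r_2-\Lambda(\tr R_{12}))\big\rangle'+o(1),
\]
where the prime denotes reweighting by two fresh constraints. The right side is a cavity average.

For the cascade of $\sq_i$, it vanishes if $\Lambda=\Lambda_i$ satisfies $\Lambda_i(\tr\sq_i)=\alpha\E_u(\Gamma\circ\pi)$. This follows from (F1) and (F2). The Hessians of the $f_k$ and the tilting densities are bounded in terms of $u$ alone. Each martingale increment in (F2) therefore has second moment at most $C\tr Q_k$. By linear interpolation, the $\Lambda_i$ can be chosen PSD-valued, nondecreasing, uniformly bounded, and uniformly Lipschitz. Let $\Lambda$ be a subsequential limit. Then $\hat R_{12}-\Lambda(\tr R_{12})\to0$ in $L^2$.

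The same argument with one replica shows that $\hat R_{11}$ and $A(x)$ converge to constants. Call the second one $A$, and put $\sh=\Lambda(\tr\sq)$.

\paragraph{Step 2: the increment.} First keep the intensity equal to $\alpha n$. Both the $(n+1)$-site and the $n$-site system arise by adding fresh Gaussian fields $d_a$ to $s_a^0$. Their covariances are $\Gamma\circ\sigma\sigma'^T/(n+1)$, where $\sigma$ is the new spin, and $\Gamma\circ R/(n+1)$, respectively. For each configuration,
\[
\sum_a\big(u_a(s_a^0+d_a)-u_a(s_a^0)\big)=\sum_a\nabla u_a\cdot d_a+\frac12\sum_a\nabla^2u_a:\E d_ad_a^T+\text{error}.
\]
Given the base system, on $\{M\le2\alpha n\}$, the error has second moment $O(1/n)$. The left side and its approximation have exponential moments of any order $t\in\R$ bounded by $e^{C_tM/n}$. By H\"older's and Jensen's inequalities, the error is negligible in every cavity average.

The perturbations of the two systems have means and covariances that differ by $O(\eps_n/n)$. This is negligible by Gaussian interpolation. The penalty changes by
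\[
-K|\hat\mu_x-\mu|^2-2K(\hat\mu_x-\mu)\cdot(\delta_\sigma-\hat\mu_x)+O(1/n).
\]
The linear terms $\sum_a\nabla u_a\cdot d_a$ are Gaussian, with asymptotic covariances $\sigma^T\hat R\sigma'$ and $\hat R:R$. Relative to the base system, the two expected log partition functions therefore converge to
\[
\psi(\sh,w)\qquad\text{and}\qquad\frac12A:Q(\mu')-\frac12\int\sh:\sq,
\]
where $w(\sigma)=\frac12\sigma^TA\sigma-K|\mu'-\mu|^2-2K(\mu'-\mu)\cdot(\delta_\sigma-\mu')$.

By (F1), the $(n+1)$-site system also has limiting path $\sq$. Raising its intensity by $\alpha$ thus adds $\alpha V(\sq)+o(1)$. Altogether,
\begin{equation}\label{eq:value}
\cA_{n+1}-\cA_n\to\alpha V(\sq)+\Big[\psi(\sh,w)-\mu'(w)+\frac12\int\sh:\sq\Big]-K|\mu'-\mu|^2 .
\end{equation}

\paragraph{Step 3: the bracket is at least $S_{\mu'}(\sq)$.} Let $\sh_i=\Lambda(\tr\sq_i)$. Let $\mu_i$ and $\pi_i$ be the law and path of Lemma \ref{lem:support} at $(\sh_i,w)$. The $n+1$ sites are exchangeable. So the law of the new spin tends to $\mu'$, and for continuous matrix-valued $\Theta$,
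\[
\E\langle(\sigma^1)^T\Theta(\tr R_{12})\sigma^2\rangle=\E\langle\Theta(\tr R_{12}):R_{12}\rangle+o(1).
\]
These are cavity averages. Hence $\mu_i\to\mu'$ and $\int\Theta(\tr\sq_i):\pi_i\to\int\Theta(\tr\sq):\sq$.

Let $\Lambda'$ be continuous, nondecreasing, and PSD-valued. Apply Lemma \ref{lem:support} to $\sh_i$ and $\Lambda'(\tr\sq_i)$, and let $i\to\infty$. With $\sh'=\Lambda'(\tr\sq)$, this gives
\[
\psi_{\mu'}(\sh')+\frac12\int\sh':\sq\le\psi(\sh,w)-\mu'(w)+\frac12\int\sh:\sq .
\]
The supremum of the left side over $\Lambda'$ is $S_{\mu'}(\sq)$. Together with \eqref{eq:value} and \eqref{eq:min}, this proves \eqref{eq:incr}.

\paragraph{Step 4: conclusion.} Let $\theta$ be uniform on $[1,2]^{\mathbb N}$. Convexity gives $\E_\theta\sum_lD_l=O(\eps_n\eta_n^2)$. So $\sum_lD_l\le\eps_n\eta_n^{3/2}$ outside a set of probability $o(1)$. The increments are bounded uniformly in $\theta$, by the moment bounds of Step 2. Hence \eqref{eq:incr} holds for their $\theta$-averages. By telescoping, its right side bounds $\liminf\E_\theta\cA_n/n$ from below. By \eqref{eq:mod},
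\[
\cA_n/n\le n^{-1}\E\log Z_{\mu_n}+\sup_d\{\omega(d)-Kd^2\}+o(1).
\]
Let $K\to\infty$ and use the lower semicontinuity of $F$. \qed

\section{From free energy to thresholds}

Fix a smooth nondecreasing $\ell$ that equals $-1$ on $(-\infty,-1]$ and vanishes exactly on $[0,\infty)$. Put $u_\beta(y)=\beta\ell(y-\kappa)$, and let $F_\beta$ be the limit in Theorem \ref{thm:free} for the potential $u_\beta^\oplus$. By monotone convergence,
\begin{equation}\label{eq:Finf}
F_\beta(\mu)\downarrow F_\infty(\mu):=\inf_\bQ\{S_\mu(\bQ)-\alpha W(\bQ)\}\qquad(\beta\to\infty).
\end{equation}
Thus $F_\infty$ is upper semicontinuous for each $\alpha$, so both maxima in \eqref{eq:alpha} are attained. We use repeatedly that the maxima of a decreasing family of continuous functions on a compact set converge to the maximum of the limit.

Soft potentials produce only approximate solutions. To obtain exact ones, we first trade a little density for margin.

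\begin{lemma}\label{lem:margin}
Write $W_\kappa$ to show the dependence on the margin. Under \eqref{eq:ND}, there is $C=C(\kappa,\Gamma,Q)$ such that $W_{\kappa+\eta}(\bQ)\le(1+C\eta)^2W_\kappa(\bQ)$ for every lifting $\bQ$ and every $\eta>0$.
\end{lemma}

\begin{proof}
Let $\chi=\sum_kt_k\,\Gamma\circ Q_k$. Let $v$ minimize $v^T\chi v$ over probability vectors, with minimum $\chi_*>0$. Optimality gives $\chi v\ge\chi_*\one$. The deterministic control $(\eta/\chi_*)\,t_k(\Gamma\circ Q_k)^{1/2}v$ moves every coordinate up by at least $\eta$, at cost $\eta^2/(2\chi_*)$.

Apply (F3) to $f(y)=-\beta\sum_j(\kappa-y_j)_+$. Add this control to the optimal one, use the triangle inequality for the square root of the cost, and let $\beta\to\infty$. We obtain
\[
\sqrt{W_{\kappa+\eta}}\le\sqrt{W_\kappa}+\eta/\sqrt{2\chi_*}.
\]
Next, write the optimally controlled endpoint as $Y=B+d$, where $B\sim N(0,\Gamma\circ Q)$ and $d$ is the displacement due to the control. We have
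\[
(\kappa-v\cdot B)_+\le|v\cdot d|+\sum_j(\kappa-Y_j)_+ .
\]
By Cauchy--Schwarz, the right side has mean at most $\sqrt{2\chi_*W_\kappa}+W_\kappa/\beta$. By \eqref{eq:ND}, the left side has mean at least some $c>0$ that does not depend on $v$. So $1/\sqrt{2\chi_*}\le\sqrt{W_\kappa}/c$.
\end{proof}

We then repair the remaining violations with a few unused coordinates. A linear program followed by partial coloring is also the basis of the algorithms in \cite{LSZ}.

\begin{lemma}\label{lem:repair}
Fix $\eta>0$, and then a sufficiently small $\eps>0$. Let $G'$ be an $M\times n'$ standard Gaussian matrix with $n'=\lfloor\eps n\rfloor$, and let $\delta_n\to0$. Whp, for every $d\in\R^M$ with $|d|\le\delta_n\sqrt n$, there is $y\in\{\pm1\}^{n'}$ with $G'y/\sqrt n\ge d-2\eta\one$.
\end{lemma}

\begin{proof}
We first find $z\in[-1,1]^{n'}$ with $G'z/\sqrt n\ge d-\eta\one$. If there is none, separation gives a unit vector $\lambda\ge0$ with
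\[
\|G'^T\lambda\|_1/\sqrt n+\eta\|\lambda\|_1<\lambda\cdot d\le\delta_n\sqrt n .
\]
The unit vectors with $\|\lambda\|_1\le\delta_n\sqrt n/\eta$ are within $o(1)$ of $o(n)$-sparse vectors. So they have an $o(1)$-net of size $e^{o(n)}$. For a fixed unit vector, $\|G'^T\lambda\|_1\ge n'/2$ except with probability $e^{-cn'}$. Since $\|G'\|=O(\sqrt n)$ whp, no separating $\lambda$ exists.

To round $z$, we use the theorem of Lovett and Meka \cite{LM}. It states that, given $v_1,\dots,v_M\in\R^k$ and $z\in[-1,1]^k$, some $z'\in[-1,1]^k$ has at least half of its coordinates in $\{\pm1\}$ and satisfies $|v_a\cdot(z'-z)|\le4|v_a|\sqrt{\log(16M/k)}$ for all $a$. By a union bound, whp every restriction of a row of $G'$ to $k$ columns has squared norm at most $C(k\log(en'/k)+\log n)$, for all $k$. Apply the theorem repeatedly to the coordinates that are still fractional. Their number at least halves each time. The total error in each row is at most $C\sqrt{n'\log(16M/n')}+o(\sqrt n)$, which is below $\eta\sqrt n$ for small $\eps$.
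\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
For every $\beta$, $N_\eta$ is at most the sum of $Z_\mu$ over the polynomially many types with $\|Q(\mu)-Q\|_\infty\le\eta$. By \eqref{eq:Finf}, the maximum of $F_\beta$ over this set tends to $E_\alpha$ as $\eta\downarrow0$ and then $\beta\to\infty$. This proves the upper bound in (c). If $\alpha>\alpha_*$, then $E_\alpha<0$, and exponential concentration gives (a).

Now let $\alpha<\alpha'<\alpha_*$, and let $\mu$ attain $E_{\alpha'}\ge0$. Choose $\eta'$, and then $\eps$, so small that $\alpha(1+4C\eta')^2/(1-\eps)\le\alpha'$. Consider the first $n_1=n-n'$ coordinates, with margin $\kappa+4\eta'$. By Lemma \ref{lem:margin}, this system has $F_\beta(\mu)\ge E_{\alpha'}$ for every $\beta$.

Tuples with $\sum_{a,j}|\ell|>2pn/\beta$ contribute at most $e^{-pn}$ to its partition function, and each other tuple contributes at most one. Let $\beta\to\infty$ slowly. Whp there are at least $\max\{1,e^{n_1(E_{\alpha'}-o(1))}\}$ tuples of type $\mu+o(1)$ whose fields exceed $\kappa+3\eta'$ in all but $o(n)$ rows.

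Normalize the fields by $\sqrt n$ instead of $\sqrt{n_1}$. For small $\eps$, these fields still exceed $\kappa+2\eta'$. By a union bound over the cube, whp the fields of any configuration on any $o(n)$ rows have squared norm $o(n)$. So each replica has a deficit vector $d=(\kappa+2\eta'-s)_+$ with $|d|=o(\sqrt n)$.

Lemma \ref{lem:repair} extends each replica to an exact solution of its instance. The overlaps change by at most $2\eps+o(1)$. This proves (b). Letting $\eps\downarrow0$ and $\alpha'\downarrow\alpha$ proves the lower bound in (c).
\end{proof}

\section{Many replicas -- scalar realization}

From now on $\Gamma=J$. Let $\mathrm B_m$ be the law on $\{\pm1\}$ with mean $m$, and put
\[
\mu_\rho^p=\int\mathrm B_m^{\otimes p}\rho(dm),\qquad P=I-J/p .
\]
Until Section \ref{sec:proofs}, fix $u=u_\beta$ with $\beta<\infty$ and Lipschitz constant $L$. Constants do not depend on $p$.

Dropping the constraints that couple two groups of replicas shows that $F_\beta$ is subadditive: $F_\beta(\mu)$ is at most the sum of its values at the two marginals. Therefore
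\begin{equation}\label{eq:Tbeta}
\cT^\beta(\rho):=\lim_{p\to\infty}\frac1pF_\beta(\mu_\rho^p)=\inf_p\frac1pF_\beta(\mu_\rho^p).
\end{equation}
If $\rho$ and $\rho'$ are at Wasserstein distance $\eps$, one passes between the two types by changing at most about $\eps n$ spins in each replica. The proof of \eqref{eq:mod} then shows that the functions $\rho\mapsto F_\beta(\mu_\rho^p)/p$ are equicontinuous. So $\cT^\beta$ is continuous, and the convergence is uniform.

\subsection{Symmetry and removal of the mean}

The next argument is in the spirit of the symmetry result of \cite{BS} for the Potts spin glass.

\begin{lemma}\label{lem:sym}
For $\mu=\mu_\rho^p$, some minimizer in \eqref{eq:min} takes values in the span of $J$ and $P$.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset\mathbb Q^p$ be finite and invariant under permutations of the coordinates. For $v\in\mathcal V$, add constraints with the four potentials $\pm\eps\theta_v\cos(v\cdot y)$ and $\pm\eps\theta_v\sin(v\cdot y)$, each at density $\eps^{-2}$. Expand (F1) to second order. Uniformly in $\sq$, these constraints add $\theta_v^2\Xi_v(\sq)+O(\eps)$ to the functional, where
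\[
\Xi_v(\sq)=1-\int_0^1e^{-v^T(Q(\mu)-\sq(s))v}ds .
\]
Free energies are convex in $\theta$. By Theorem \ref{thm:free}, so is
\[
\theta\mapsto\min_\sq\Big\{\alpha V(\sq)+S_\mu(\sq)+\sum_v\theta_v^2\,\Xi_v(\sq)\Big\}.
\]
Each minimizer gives a smooth function that touches this convex function from above. So the convex function is differentiable, with partial derivatives $2\theta_v\Xi_v(\sq)$.

Take all $\theta_v$ equal and positive. Then all minimizers have the same values $\Xi_v$, and the set of minimizers is permutation invariant. Let $\mathcal V\uparrow\mathbb Q^p$ with $\sum_v\theta_v^2\to0$. A limit of minimizers is a minimizer $\sq$ of \eqref{eq:min}. It satisfies $\Xi_v(\sq)=\Xi_v(\Pi\sq\Pi^T)$ for all $v$ and all permutation matrices $\Pi$. By uniqueness of Laplace transforms, the monotone functions $v^T\sq v$ and $v^T\Pi\sq\Pi^Tv$ have the same distribution, so they agree almost everywhere. Thus $\sq$ is permutation invariant.
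\end{proof}

\begin{lemma}\label{lem:mean}
The function $\tilde u$ is $L$-Lipschitz. Uniformly in $\bb$ and $y$,
\[
|T_{\bb P}u^\oplus(y\one)-p\,\tilde u(y)|\le C\sqrt p,\qquad\text{where }\bb P=(t_k,b_kP)_k .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\tilde u(y)=\inf_\lambda T_\bb[u(y+\cdot)+\lambda\,\id](0)$.

For the upper bound, note that the optimal control for $T_{\bb P}$ has coordinate sum zero. Use it for $p$ independent Brownian coordinates, with terminal function $(u(y+\cdot)+\lambda\,\id)^\oplus$. The linear term has mean zero. Restoring the average of the Brownian coordinates changes the mean of $u^\oplus$ by at most $L\sqrt p$. Now minimize over $\lambda$.

For the lower bound, let $Z$ be the total increment of the optimally controlled scalar process. The derivative in $\lambda$ is $\E Z$, and the gradient of the value function lies in $[\lambda-L,\lambda+L]$. So the infimum is attained at some $|\lambda|\le L$, where $\E Z=0$ and $\E Z^2\le C$. Use $p$ independent copies of this control. Subtracting the average of the $Z_j$ changes the mean of $u^\oplus$ by at most $C\sqrt p$.
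\end{proof}

\subsection{The scalar limit}

\begin{proposition}\label{prop:scalar}
If $q=\int m^2d\rho>0$, then $\cT^\beta(\rho)=\inf_\zeta\{\alpha V_u(\zeta)+S_\rho^{\rm out}(\zeta)+S_\rho^{\rm in}(\zeta)\}$.
\end{proposition}

We use three elementary observations. First, let $f$ be $L$-Lipschitz, and let $\mathbf e=(c_k,e_k)$ be a scalar list. Dropping the Brownian term in (F3) gives
\begin{equation}\label{eq:moreau}
|T_{\mathbf e}f-\cM_{\sum c_ke_k}f|\le L\Big(\sum e_k\Big)^{1/2},
\end{equation}
where $\cM_0f=f$. Second, $\Psi_m$ is the functional $\Psi_\mu$ for the law of $\sigma-m$ under $\mathrm B_m$. Third, a Gaussian shift gives $\Psi_m(\hat\bb)=\Psi_{\mathrm B_m}(\hat\bb)-\frac12m^2\sum t_k\hat b_k$, so $\Psi_m$ is continuous in $m$.

\begin{proof}[Proof of the lower bound]
By Lemma \ref{lem:sym}, there is a lifting $Q_k=a_kJ+b_kP$ whose value is within $1$ of $F_\beta(\mu_\rho^p)$. It has $\sum a_k=q+(1-q)/p$ and $\sum b_k=1-q$. Put $c_k=pt_k$.

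Split off the last $(1-q)/p$ of the outer variance. That is, write $a_k=a_k'+a_k''$, where $\sum a_k'=q$, $a'$ lives on levels $k\le k_0$, and $a''$ on levels $k\ge k_0$. Let
\[
\ba'=(c_k,a_k')_{k\le k_0},\qquad\Delta=\sum_kc_ka_k''+1/p,\qquad\zeta=(\ba',\Delta,\bb).
\]
By (F4), moving all the $J$-steps outside all the $P$-steps lowers $T_\bQ$. We have $T_{t,a}(pf)=pT_{pt,a}f$. Lemma \ref{lem:mean} and \eqref{eq:moreau} now give
\begin{equation}\label{eq:Vlow}
V(\bQ)\ge pV_u(\zeta)-C\sqrt p .
\end{equation}

On the spin side, take $H_k=\hat a_kJ+\hat b_kP$ with $\hat a_k=0$ for $k>k_0$. Since $J:J=p^2$, $P:P=p-1$, and $J:P=0$,
\begin{equation}\label{eq:lin}
[\bH,\bQ]\le p\Big([\hat\ba,\ba']+\frac\Delta2\sum_k\hat a_k\Big)+(p-1)[\hat\bb,\bb],
\end{equation}
where $\hat\ba$ has exponents $c_k$. We claim that, for all $w$, $y$, and $m$,
\begin{equation}\label{eq:claim}
T_{\hat\bb P}\phi_w(y\one)\ge pym+(p-1)\Psi_m(\hat\bb)+\mathrm B_m^{\otimes p}(w).
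\end{equation}
By continuity, assume $|m|<1$. Let $y_m$ attain $\Psi_m$. Let $\upsilon$ be the optimal control and $Z$ the total increment. Given the process, draw $\sigma=\pm1$ with probability proportional to $e^{(y_m+Z)\sigma}$. Optimality of $y_m$ gives $\E\sigma=m$, and hence
\[
\Psi_m=\operatorname{Cov}(Z,\sigma)+\operatorname{Ent}(\sigma\mid Z)-\E\,\text{cost}.
\]
Take $p$ independent copies, and use the control $P\upsilon$ for $T_{\hat\bb P}$. Its mean cost is at most $p-1$ times the scalar one. Also $\E[PZ\cdot\sigma]=(p-1)\operatorname{Cov}(Z_1,\sigma_1)$. Bound $\phi_w$ from below by the Gibbs variational principle, using the product law of the spins. Since entropies are nonnegative, \eqref{eq:claim} follows.

Let $pw_0(m)$ denote the last two terms of \eqref{eq:claim}. Maximize over $m$ and apply (F4). This gives $T_\bH\phi_w(0)\ge pT_{\hat\ba}w_0^*(0)$, and therefore
\[
\Psi_{\mu_\rho^p}(\bH)\ge p\Psi_\rho^{\rm out}(\hat\ba)+(p-1)\int\Psi_m(\hat\bb)\,d\rho .
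\]
With \eqref{eq:lin}, we get $S_{\mu^p_\rho}(\bQ)\ge pS_\rho^{\rm out}(\zeta)+(p-1)S_\rho^{\rm in}(\zeta)$. Both terms are nonnegative, and the left side is $O(p)$ because $\bQ$ is nearly optimal. So $S_\rho^{\rm in}(\zeta)=O(1)$. Combine this with \eqref{eq:Vlow}, divide by $p$, and let $p\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $\zeta$.

\emph{Step 1: reduction to finite support.} If $q=1$, then $\rho$ already has finite support. Otherwise we may assume $b_{r'}>0$, because moving a little variance to the last inner level does not increase $S^{\rm in}$ and changes $V_u$ only slightly.

The suprema over $\hat\ba$ and $\hat\bb$ can then be restricted to compact sets that depend on $\rho$ only through $q$. For the outer one, take $w(m)=-\frac12(\sum c_k\hat a_k+2/\Delta)m^2$, and bound $w^*$ by the maximum over all real $m$. The Gaussian integrals are explicit, and they bound the outer objective by $1/\Delta-\frac\Delta4\sum\hat a_k$. For the inner one, move the spin sum outside by (F4). This gives
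\[
\Psi_m(\hat\bb)\le\frac{\log2}{t_1}+\frac12(1-m^2)\sum t_k\hat b_k .
\]
The inner objective is thus at most $\frac{\log 2}{t_1}-\frac12b_{r'}\sum_k(1-t_k)\hat b_k$, and it does not depend on $\hat b_{r'}$.

Both objectives are jointly upper semicontinuous in $\rho$ and the list. So $S^{\rm out}_\rho+S^{\rm in}_\rho$ is finite and upper semicontinuous in $\rho$ at fixed $q$. Finitely supported laws are dense among those with second moment $q$, and $\cT^\beta$ is continuous. We may therefore assume that $\rho$ has $N<\infty$ atoms.

\emph{Step 2: an enlarged spin.} Let $\mu'$ be the law of $(m,\sigma-m\one)\in\R^{1+p}$, where $m\sim\rho$ and $\sigma\sim\mathrm B_m^{\otimes p}$. Use its support as the alphabet, with potential $U(y,z)=u^\oplus(y\one+Pz)$. Every tuple of type $\mu^p_\rho$ can be labeled to give a configuration of type $\mu'$, up to rounding. Its true fields are $y\one+z$. The average of $\sigma_j-m$ over $j$ has second moment at most $1/p$. So replacing $z$ by $Pz$ changes the exponent by at most $C\sqrt p\,n$ whp. Theorem \ref{thm:free} gives
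\[
F_\beta(\mu_\rho^p)\le\alpha T_\bQ U(0)+S_{\mu'}(\bQ)+C\sqrt p
\]
for every lifting $\bQ$ of $Q(\mu')=qE_0+(1-q)I_\perp$. Here $E_0$ and $I_\perp$ project onto the first coordinate and the last $p$ coordinates.

Fix a large $K$. Put $\eps=\Delta/(q(K-c_r))$ and $\tau=K/p$, with $p$ so large that $\tau<t_1$. Let $\bQ$ consist of the levels
\[
\big(c_k/p,\,(1-\eps)a_kE_0\big)_{k\le r},\qquad(\tau,\,\eps qE_0),\qquad(t_k,\,b_kI_\perp)_{k\le r'} .
\]
By Lemma \ref{lem:mean} and \eqref{eq:moreau}, $T_\bQ U(0)\le p(V_u(\zeta)+o_K(1))+C\sqrt p$.

\emph{Step 3: the spin side.} Bound $\psi_{\mu'}$ from above by its two-stage variant $\psi'$ from \eqref{eq:two}, with the classes given by $m$. Given a field path $\sh$, define a block diagonal path $\sh^\circ$ as follows.
\begin{itemize}
\item Its $E_0$ entry agrees with that of $\sh$ on $[0,\tau)$ and does not increase afterwards.
\item Its other block vanishes on $[0,t_1)$. On $[t_1,1)$ it is the multiple of $I_\perp$ with the same trace as the corresponding block of $\sh$.
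\end{itemize}
Write the increments of $\sh^\circ$ as $p^2\hat a_kE_0$ and $\hat b_kI_\perp$.

At $\sh^\circ$, take $w=w_0(m)+y_m\sum_j(\sigma_j-m)$, with $y_m$ as above and the second term omitted when $|m|=1$. Choose $w_0$ so that $m$ has law $\rho$. The class $m$ is selected at level $\tau$. Given the outer levels and $m$, the $p$ inner processes are i.i.d., and each $\sigma_j-m$ is centered. So the spin marginal is $\mu'$. Moreover, the path $\pi$ of Lemma \ref{lem:support} has the following property. The difference $\sq-\pi$ is a multiple of $E_0$ on $[0,\tau)$, vanishes on $[\tau,t_1)$, and is a multiple of $I_\perp$ on $[t_1,1)$.

It follows that $\int(\sh-\sh^\circ):(\sq-\pi)=0$. Lemma \ref{lem:support} gives
\[
\psi'(\sh)+\frac12\int\sh:\sq\le\psi'(\sh^\circ)+\frac12\int\sh^\circ:\sq .
\]
At $\sh^\circ$, the expression \eqref{eq:two} factorizes. Bounding the sum over $m$ by $N$ times its largest term, the two-stage $\Psi$ is at most
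\[
p\Big(\Psi_\rho^{\rm out}(\hat\ba)+\int\Psi_m(\hat\bb)\,d\rho+\frac{\log N}K\Big).
\]
By the choice of $\eps$, $[\bH^\circ,\bQ]\ge p([\hat\ba,\ba]+\frac\Delta2\sum\hat a_k+[\hat\bb,\bb])$. Hence
\[
S_{\mu'}(\bQ)\le p\Big(S_\rho^{\rm out}(\zeta)+S_\rho^{\rm in}(\zeta)+\frac{\log N}K\Big).
\]
Let $p\to\infty$, and then $K\to\infty$.
\end{proof}

For fixed $\zeta$, we have $V_{u_\beta}(\zeta)\downarrow V_{u_\infty}(\zeta)$. For the operators $T$ this is monotone convergence, and infima commute with decreasing limits. For $\cM_\Delta$ it follows from compactness of the superlevel sets. Consequently
\begin{equation}\label{eq:hard}
\cT^\beta(\rho)\downarrow\cT_\alpha(\rho)\qquad(\beta\to\infty),
\end{equation}
and $\cT_\alpha$ is upper semicontinuous.

\subsection{Proofs of Theorems \ref{thm:many} and \ref{thm:LE}}\label{sec:proofs}

\begin{lemma}\label{lem:ramsey}
For each $p$, let $\cK_p$ be a closed set of laws on $\{\pm1\}^p$. Assume that every $k$-coordinate marginal of a law in $\cK_p$ belongs to $\cK_k$. Let $\mathcal R=\{\rho:\mu_\rho^p\in\cK_p\text{ for all }p\}$, and assume that $\mathcal R$ is nonempty and does not contain $\delta_0$. Then
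\[
\frac1p\max_{\cK_p}F_\infty\ge\max_{\mathcal R}\cT_\alpha\quad\text{for all }p,\qquad
\lim_{p\to\infty}\frac1p\max_{\cK_p}F_\infty=\max_{\mathcal R}\cT_\alpha .
\]
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:Tbeta} and \eqref{eq:hard}.

Fix $k$ and $\eps$. For $p$ above some $p_0$, every law in $\cK_p$ has a $k$-coordinate marginal within $\eps$ of $\{\mu_\rho^k:\rho\in\mathcal R\}$. Otherwise, apply Ramsey's theorem and a diagonal extraction to the counterexamples. This yields an infinite random sequence, whose finite marginals are limits of theirs, and all of whose subsequences have the same law. By the de Finetti--Ryll-Nardzewski theorem \cite[Theorem 1.1]{Kal}, it is a mixture of i.i.d.\ sequences. Its mixing law belongs to $\mathcal R$, which is a contradiction.

We can thus partition all but $p_0$ of the coordinates into such $k$-blocks. Each remaining coordinate contributes at most $\log2$. By subadditivity and continuity of $F_\beta$, on letting $\eps\downarrow0$,
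\[
\limsup_p\frac1p\max_{\cK_p}F_\infty\le\frac1k\max_{\rho\in\mathcal R}F_\beta(\mu_\rho^k).
\]
Let $k\to\infty$, and then $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Apply Lemma \ref{lem:ramsey} with $\cK_p=\{\mu:Q(\mu)=Q^{(p)}\}$, for which $\mathcal R=\{\rho:\int m^2d\rho=q\}$. This gives the limit. It also shows that $\cC_\alpha(q)\ge0$ exactly when $E_\alpha(Q^{(p)},J)\ge0$ for all $p$. The latter means that $\alpha\le\alpha_p(q)$ for all $p$. Monotonicity in $p$ follows from Theorem \ref{thm:pattern}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LE}]
Let $i=1$ for binary references and $i=2$ for real ones. For a nonempty set $A$ of replicas, let $\bar\sigma_A$ be the average of $\sigma_j$ over $j\in A$. Take
\[
\cK_p=\{\mu:\|\bar\sigma_A\|_{L^i(\mu)}\ge\delta\text{ for all }A\},\qquad\text{so that}\qquad\mathcal R=\{\rho:\|m\|_{L^i(\rho)}\ge\delta\}.
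\]
Put $s=\max_{\mathcal R}\cT_\alpha$.

\emph{Upper bound.} By H\"older's inequality, any $p$ solutions counted by the same reference have their type in $\cK_p$. So $\max_{\bar x}N(\bar x,\delta)^p\le\sum_{\mu\in\cK_p}Z_\mu$ for every $\beta$. Theorem \ref{thm:free} and Lemma \ref{lem:ramsey} give the upper bound $0\vee s$ in probability.

\emph{Lower bound with soft constraints.} Assume $s>0$, and let $\rho$ attain it. Fix $\eps\in(0,s/2)$ and a large odd $p$. Let $\mathcal X$ be the cube if $i=1$. If $i=2$, let it consist of the nonzero vectors of $\{-p,\dots,p\}^n$, scaled to norm $\sqrt n$. In both cases $|\mathcal X|\le(2p+1)^n$.

To a tuple of type $\mu_\rho^p+o(1)$, assign the sign vector of $\sum_jx^j$ if $i=1$, and its normalization if $i=2$. By exchangeability, this reference has overlap $\|\bar\sigma_{[p]}\|_{L^i(\mu_\rho^p)}+o(1)$ with every replica. This norm exceeds $\delta$ strictly, since Jensen's inequality is strict when $|m|<1$, and $\delta<1$. Let $Z(\bar x)$ be the partition function of the cap $\{\bar x\cdot x\ge\delta n\}$, and set
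\[
\Phi=\max\Big\{\eps n,\ \frac1p\log\sum_{\bar x\in\mathcal X}Z(\bar x)^p\Big\}\le Cn .
\]
When all potentials are $u_\beta$, we get $\E\Phi/n\ge F_\beta(\mu_\rho^p)/p-o(1)\ge s-o(1)$.

\emph{Hardening the constraints.} Replace $u_\beta$ by $u_\infty$ in one row $g$ at a time. We show that each replacement lowers $\E\Phi$ by $o_\beta(1)$, uniformly in large $n$. The tail estimate is a version of Talagrand's; see \cite{Tal,NS}.

Condition on the other rows. Let $Z_0(\bar x)$ and $\langle\cdot\rangle_{\bar x}$ refer to the system without $g$. If $\sum Z_0^p\le e^{p\eps n}$, nothing is lost. Otherwise, let $\varpi(\bar x)$ be the probability weights proportional to $Z_0(\bar x)^p$, and put
\[
Y_\beta=\sum_{\bar x}\varpi(\bar x)\big\langle e^{u_\beta(g\cdot x/\sqrt n)}\big\rangle_{\bar x}^p\le1 .
\]
The loss is at most $\min\{Cn,p^{-1}\log(Y_\beta/Y_\infty)\}$. Also $\E_g(Y_\beta-Y_\infty)\le p\,\E(e^{u_\beta(z)}-e^{u_\infty(z)})$, which tends to $0$ as $\beta\to\infty$.

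The references with $Z_0<e^{\eps n/2}$ have total weight at most $|\mathcal X|e^{-p\eps n/2}\le\frac12$. Let $\nu$ be the normalized $\varpi$-mixture of the Gibbs measures of the other references. Its atoms have mass at most $e^{-\eps n/2}$. By Jensen's inequality, $Y_\infty^{1/p}\ge X/2$, where $X=\nu\{x:g\cdot x\ge\kappa\sqrt n\}$.

Choose $\varrho\in(0,1)$ so that every cap $\{x\cdot x'\ge\varrho n\}$ around a vertex $x'$ has at most $e^{\eps n/4}$ points. Then $k$ samples from $\nu$ have pairwise overlaps below $\varrho$, except with probability $k^2e^{-\eps n/4}$. By Slepian's inequality, for some $c>0$ and all $2\le k\le e^{cn}$,
\[
\tfrac14\PP(X\le1/k)\le\E(1-X)^k\le k^2e^{-\eps n/4}+\PP\Big(\sqrt\varrho\,z_0+\sqrt{1-\varrho}\max_{1\le j\le k}z_j<\kappa\Big)\le Ck^{-c}.
\]
The loss is at most $\min\{Cn,\log(2/X)\}$, so it is bounded in $L^2$ uniformly in $n$ and $\beta$. On $\{X>1/k\}$, it is at most $(2k)^p(Y_\beta-Y_\infty)$. Letting $\beta\to\infty$ and then $k\to\infty$ proves the claim.

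With hard constraints, therefore, $\liminf\E\Phi/n\ge s$. Moreover,
\[
\frac\Phi n\le\frac1n\log\Big(1+\max_{\bar x}N(\bar x,\delta)\Big)+\eps+\frac{\log(2p+1)}p .
\]
Let $p\to\infty$ and then $\eps\downarrow0$. This gives the lower bound $s$ in expectation. Together with boundedness and the upper bound in probability, it implies convergence in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:many}, $\alpha>\alpha_\infty(q)$ means $\cC_\alpha(q)<0$. By upper semicontinuity, $\cC_\alpha$ is negative near $q$, and the first claim follows from Theorem \ref{thm:LE}.

For the second, let $\delta\in[\sqrt{q_1},q_2]$ and $\cT_\alpha(\rho)\ge0$. If $\int|m|\,d\rho\ge\delta$, then $\int m^2d\rho\ge q_1$, and so $\int m^2d\rho>q_2$. Conversely, the last inequality implies $\int|m|\,d\rho\ge\delta$. So the relevant set of profiles does not depend on $\delta$.
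\end{proof}

\subsection{The second level of lifting}

The expression evaluated in \cite{Stoj} is a particular trial value in \eqref{eq:T}. Take a single inner level and $\Delta=1-q$. Then
\[
S^{\rm in}_\rho=\int\operatorname{Ent}(\mathrm B_m)\,d\rho,\qquad
\cM_\Delta\tilde u_\infty(y)=\log\PP\big(y+\sqrt{1-q}\,z\ge\kappa\big).
\]
Take $w(m)=\operatorname{Ent}(\mathrm B_m)+\nu|m|$ with $\nu\ge0$, so that $w^*(y)=\log2\cosh(|y|+\nu)$. For $\int|m|\,d\rho=\delta$, the functional becomes
\[
T_{\hat\ba}[\log2\cosh(|\cdot|+\nu)](0)-\nu\delta-[\hat\ba,\ba]-\frac{1-q}2\sum_k\hat a_k
+\alpha T_\ba\big[\log\PP(\cdot+\sqrt{1-q}\,z\ge\kappa)\big](0).
\]
With two outer levels and $c_1\downarrow0$, this is the second level formula of \cite{Stoj}.

The breakdown reported there occurs when $\nu$ reaches zero. At $\nu=0$ the reference drops out, and what remains is a trial value for the multi-overlap entropy $\cC_\alpha(q)$. The true LE is nonincreasing in $\delta$, so it cannot vanish on an interval and then reappear. A dip of $\cC_\alpha$ shows up in $S_{\rm sph}$ as a plateau. We do not claim that the second level is exact.

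\section{Conclusion}

For the Gaussian ABP, we determined the threshold of every fixed nondegenerate overlap pattern. We also showed that large equidistant families of solutions and the worst case LE are governed by one functional of the magnetization profile. The former fix the $L^2$ norm of the profile. The latter bounds its $L^1$ or $L^2$ norm from below, according to whether the reference is binary or real. A multi-overlap gap occurs where $\cC_\alpha$ is negative, whereas the real-reference LE records only the monotone envelope of $\cC_\alpha$.

Two questions remain. We have not shown that the first plateau appears strictly before the first gap. We have also not determined how many levels of lifting the formulas require, which matters for their numerical evaluation at $\kappa=0$.

\end{document}
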